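# The order of independence needed for the Tracy–Widom limit of Kendall's tau

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much independence is needed for the Tracy–Widom limit of the largest eigenvalue of the Kendall rank correlation matrix. The data are $n$ i.i.d. copies of a $p$-dimensional vector with continuous marginals, and $p/n\to c\in(0,\infty)$. The least $k$ for which $k$-wise independence of the components guarantees the limit is $4$ if $c\le1$ and $6$ if $c>1$. Under four-wise independence, we also show that the first-order location of the largest eigenvalue is an explicit function of the largest overlap between two observations.

## 1. Introduction

Let $\mathbf w=(w_1,\dots,w_p)^\top$ be a random vector with continuous marginal distribution functions $F_1,\dots,F_p$. Let $\mathbf w_j=(w_{1j},\dots,w_{pj})^\top$, $1\le j\le n$, be i.i.d. copies of it. The law of $\mathbf w$ may change with $n$, and no moments are required. Throughout,
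$$c_n:=p/n\to c\in(0,\infty).\tag{1.1}$$
We call $\mathbf w$ *$k$-wise independent* if any $k$ of its components are independent.

### 1.1. Kendall rank correlation matrix

The Kendall rank correlation matrix $K$ has entries
$$K_{ab}=\binom n2^{-1}\sum_{i<j}\operatorname{sign}(w_{ai}-w_{aj})\operatorname{sign}(w_{bi}-w_{bj}).$$
Put $d_+=(1+\sqrt{c_n})^2$ and $\lambda_+=\frac13+\frac23d_+$. We study the largest eigenvalue $\lambda_1(K)$ and its normalization
$$T_n:=\tfrac32n^{2/3}c_n^{1/6}d_+^{-2/3}\big(\lambda_1(K)-\lambda_+\big).$$

### 1.2. Motivation

Bao [4] proved that $T_n$ converges to the Tracy–Widom law $\mathrm{TW}_1$ when all components are independent, and proposed $T_n$ as a test of complete independence. An entry of $K$ involves only two components, so one may ask how much of this hypothesis the limit uses. The answer tells us how far the theorem extends, and which alternatives the test cannot detect.

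For sample covariance matrices, four-wise independent bounded entries are enough for the global Marchenko–Pastur law, by Bai and Zhou [1]. This has been developed for linear codes of dual distance at least five in [21, 8]. At the edge, Chafaï and Tikhomirov [7] located the extreme eigenvalues under tail conditions on projections. Chen and Lyu [9] and Ma, Fan and Misiakiewicz [16] recently proved the Tracy–Widom law for independent vectors whose quadratic forms concentrate with probability $1-n^{-D}$ for every $D$. Four-wise independence gives only a variance bound for these forms.

For $K$, the global law is due to Bandeira, Lodhia and Rigollet [3]. It was extended to certain dependent populations by Li, Wang and Wang [15]. The edge analysis in [4] writes $K$ as the Gram matrix of $p$ independent rows and replaces them one at a time. Under limited independence, $K$ is a Gram matrix with neither independent rows nor independent columns, so that argument and the results of [9, 16] do not apply.

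### 1.3. Global behavior of the spectrum

It is convenient to work with $L:=\frac32K-\frac12I$. For $t\in[0,1]$, put $d_\pm(t)=(\sqrt{c_n}\pm\sqrt t)^2$. Let $\mu_t$ be the Marchenko–Pastur measure of total mass $c_n$. It has an atom $(c_n-t)_+$ at zero and density
$$\frac{\sqrt{(d_+(t)-\lambda)(\lambda-d_-(t))}}{2\pi\lambda}\quad\text{on }[d_-(t),d_+(t)].$$
The transform $q=\underline m_t(z):=\int(z-\lambda)^{-1}\mu_t(d\lambda)$ satisfies
$$z=\frac{c_n}q+\frac t{1-q}.\tag{1.2}$$
It decreases on $[d_+(t),\infty)$, and $\underline m_1(d_+)=q_*:=\sqrt{c_n}/(1+\sqrt{c_n})$. By [3], the spectral distribution of $L$ is close to $\mu_1/c_n$ under complete independence.

### 1.4. Main results

Define the standardized observations and their largest overlap by
$$x_{aj}=\sqrt3\,(2F_a(w_{aj})-1),\qquad v_j=x_j/\sqrt n,\qquad \varrho_n=\max_{i<j}\frac{|\langle x_i,x_j\rangle|}p.$$
Let $\Lambda_c(\rho)=1+c+c\rho+1/\rho$ for $\rho>c^{-1/2}$, and $\Lambda_c(\rho)=(1+\sqrt c)^2$ otherwise. This function is continuous and nondecreasing. It is the usual outlier location [2] for a spike of size $1+\rho$ in the covariance between observations.

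**Theorem 1.1** (The edge under four-wise independence). *Suppose that (1.1) holds and $\mathbf w$ is four-wise independent.*

*(i) $\lambda_1(K)-\frac13-\frac23\Lambda_c(\varrho_n)\to0$ in probability.*

*(ii) For every fixed $\rho\in(0,c^{-1/2})$ and $s\in\mathbb R$,*
$$\mathbb P(T_n\le s,\ \varrho_n\le\rho)-\mathrm{TW}_1(s)\,\mathbb P(\varrho_n\le\rho)\to0.$$

**Theorem 1.2** (Counterexamples). *Suppose that (1.1) holds.*

*(i) For every $c$, there are three-wise independent vectors $\mathbf w$ for which $\lambda_1(K)\to\infty$ in probability.*

*(ii) For every $c>1$ and $\lambda<(4c+5)/3$, there are five-wise independent vectors $\mathbf w$ for which $\liminf_n\mathbb P(\lambda_1(K)>\lambda)>0$.*

**Remark 1.3.** For $c>1$, the number $(4c+5)/3=\frac13+\frac23\Lambda_c(1)$ exceeds $\lim\lambda_+$. It cannot be increased, by Theorem 1.1(i) and Lemma 2.1. We do not describe the fluctuations of $\lambda_1(K)$ when $\varrho_n$ is at or above the critical value $c^{-1/2}$.

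**Corollary 1.4** (Exact order of independence). *Let $k_*(c)$ be the least $k$ such that $T_n\Rightarrow\mathrm{TW}_1$ for every sequence of $k$-wise independent vectors with continuous marginals satisfying (1.1). Then*
$$k_*(c)=4\quad\text{for }0<c\le1,\qquad k_*(c)=6\quad\text{for }c>1.$$

### 1.5. Proof strategy

We reveal the observations one at a time. Starting from the Hoeffding decomposition used in [3, 4], we represent $L$, up to a diagonal conjugation and a rank-one term, as a sum of increments $y_ky_k^\top+N_k$. Each $y_k$ is conditionally isotropic, and each $N_k$ is a martingale difference of norm about $1/n$. The conjugation cancels the correlation between the linear and nonlinear Hoeffding parts, which would otherwise produce a drift of order $n^{-1/2}$.

We then follow the resolvent along a discrete characteristic of (1.2). This combines the barrier method of [5, 7] with the characteristics used for local laws in, for example, [18]. The main point is that a quadratic form of the resolvent at a given observation has at most one macroscopic jump. The size of that jump is determined by the overlap with a single earlier observation.

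The remaining steps follow the general scheme of [10, 17]. Only second moments of quadratic forms are available, but these allow us to replace the last $n^{2/3+0.001}$ increments by Gaussian ones. Those Gaussian increments already produce the Tracy–Widom law. This is the relaxation principle of [13], which we prove here by an eigenvalue sticking argument in the spirit of [6].

### 1.6. Notation and organization

An event holds *with high probability* (w.h.p.) if its probability is at least $1-n^{-D}$ for every fixed $D$ and all large $n$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le n^\epsilon Y$ w.h.p. for every $\epsilon>0$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$. The letter $\ell$ denotes a sufficiently large fixed power of $\log n$.

Besides the Hoeffding, Dvoretzky–Kiefer–Wolfowitz (DKW) and Efron–Stein inequalities, we use the following results.

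* **Freedman [11].** A real martingale with increments bounded by $b$ and predictable quadratic variation at most $V$ ever deviates from its initial value by $s$ with probability at most $2\exp(-s^2/(2V+2bs))$.
* **Matrix inequalities [20].** Let $X_1,\dots,X_n$ be symmetric $d\times d$ matrices of norm at most $b$. If they are martingale differences, then $\mathbb P(\|\sum X_j\|\ge s)\le2de^{-s^2/(8nb^2)}$. If they are independent and nonnegative with $\|\sum\mathbb EX_j\|\le\mu<s$, then $\mathbb P(\|\sum X_j\|\ge s)\le d(e\mu/s)^{s/b}$.
* **Johnstone [12].** For independent $g_k\sim N(0,I_p/n)$, we have $n^{2/3}c_n^{1/6}d_+^{-2/3}\big(\lambda_1(\sum_{k\le n}g_kg_k^\top)-d_+\big)\Rightarrow\mathrm{TW}_1$.

Section 2 contains the application and the counterexamples. Sections 3 and 4 state the representation and the local estimates, whose proofs form the supplementary material below. Sections 5 and 6 carry out the two comparisons. Section 7 proves Theorem 1.1 and Corollary 1.4.

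## 2. Application and counterexamples

By Corollary 1.4, the test that rejects for large $T_n$ has asymptotic power equal to its level against every six-wise independent alternative. When $c\le1$, the same holds for every four-wise independent alternative. Such alternatives can be very far from independent. For instance, if $U_0,\dots,U_3$ are i.i.d. uniform, then
$$w_a=U_0+aU_1+a^2U_2+a^3U_3\pmod 1$$
is four-wise independent, because Vandermonde matrices are nonsingular. The test misses this vector when $c\le1$, although it is a function of four variables.

**Lemma 2.1.** *If $\mathbf w$ is four-wise independent, then for fixed $\rho>0$ and small $\delta>0$,*
$$\mathbb P(|\langle v_1,v_2\rangle|\ge\rho c_n)\le Cn^{-2},\qquad \mathbb P\big(\max_j|\|v_j\|^2-c_n|>n^{-1/8}\big)\le Cn^{-1/2},\tag{2.1}$$
$$\limsup_n\mathbb P(\varrho_n>1-\delta)\le C\delta,\tag{2.2}$$
*where the constant in (2.2) depends only on $c$. If $\mathbf w$ is six-wise independent, then $\varrho_n\to0$ in probability.*

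*Proof.* Both $\langle v_1,v_2\rangle$ and $\|v_1\|^2-c_n$ have fourth moment $O(n^{-2})$, which gives (2.1). Under six-wise independence, the former has sixth moment $O(n^{-3})$, which gives the last claim.

For (2.2), we may assume that all $\|x_j\|^2\le(1+\delta)p$. An overlap above $1-\delta$ then forces $\|x_i\pm x_j\|^2\le4\delta p$ for one choice of sign. Hence at least half of the events $|x_{ai}\pm x_{aj}|\le\sqrt{8\delta}$ occur. These events are four-wise independent, and each has probability at most $2\sqrt\delta$. Their number has fourth central moment at most $12\delta p^2+p$. So half of them occur with probability $O(\delta p^{-2}+p^{-3})$. Sum over the pairs. ∎

*Proof of Theorem 1.2(i).* Label the components by distinct $a\in\mathbb F_2^r$, where $p\le2^r<2p$. Take a uniform seed $(\alpha,\beta)\in\mathbb F_2^r\times\mathbb F_2$ and independent uniform $U_a\in[0,1]$. Set
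$$s_a=(-1)^{\langle\alpha,a\rangle+\beta},\qquad w_a=\tfrac12(1+s_aU_a).$$
These variables are uniform and three-wise independent. There are at most $4p$ seeds. Thus, for each fixed $m$, some $m$ observations share a sign vector $s$ with probability tending to one.

Let $\hat u_i=(n-1)^{-1}\sum_{j\ne i}\operatorname{sign}(\mathbf w_i-\mathbf w_j)$, with the sign taken entrywise. Convexity gives $K\ge n^{-1}\sum_i\hat u_i\hat u_i^\top$. By DKW, $\hat u_{ai}=2w_{ai}-1+o_P(1)$ uniformly. Hence $\langle s,\hat u_i\rangle\ge p/4$ for those $m$ observations, and $\lambda_1(K)\ge mc_n/16$. ∎

For part (ii), two observations must nearly coincide with probability of order $p^{-2}$. We start from a code over a large alphabet with $O(p^2)$ words, and cancel its low-order dependencies by adding noise. The property of the code that we need is related to the $k$-fold Sidon sets of [14]. See [19] for constructions from the parabola.

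*Proof of Theorem 1.2(ii).* **The code.** Fix a large power $Q$ of $3$, and let $r$ be minimal with $Q^{r-1}\ge p$. Let $\operatorname{tr}$ be the trace from $\mathbb F_{Q^r}$ to $\mathbb F_Q$. Label the components by distinct $a\in\mathbb F_{Q^r}$ with $\operatorname{tr}a=1$. For a uniform seed $(\alpha,\beta)\in\mathbb F_{Q^r}^2$, put
$$\xi_a=\operatorname{tr}(\alpha a^3+\beta a^2).$$

Let $\chi$ be a nontrivial additive character of $\mathbb F_Q$. Call a list $j_1,\dots,j_d\in\mathbb F_Q^*$ *balanced* if it splits into pairs $\{j,-j\}$. We claim that, for balanced lists with $1\le d\le5$ and distinct labels $a_i$,
$$\mathbb E\prod_i\chi(j_i\xi_{a_i})=0.\tag{2.3}$$
The expectation vanishes unless $\sum j_ia_i^3=\sum j_ia_i^2=0$. For $d=2$ this is impossible, since $a^3-b^3=(a-b)^3$. For $d=4$, it gives distinct labels $a,b,a',b'$ and some $\kappa\in\mathbb F_Q^*$ with
$$a^3-b^3=\kappa^3(a'^3-b'^3),\qquad a^2-b^2=\kappa^3(a'^2-b'^2).$$
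The first equation says $a-b=\kappa(a'-b')$. The second then says $a+b=\kappa^2(a'+b')$. Taking traces gives $\kappa^2=1$, so $\{a,b\}=\{a',b'\}$. This contradiction proves (2.3).

**The noise.** Let $\Theta$ be the space of pairs $(u,\phi)$, where $u\in[0,1/Q]$ and $\phi=(\phi_j)_{j\in\mathbb F_Q^*}$ is a family of angles with $\phi_{-j}=-\phi_j$. Equip $\Theta$ with its uniform probability measure. The formula
$$\pi_{u,\phi}(\zeta)=Q^{-1}\Big(1+u\sum_{j\ne0}e^{i\phi_j}\overline{\chi(j\zeta)}\Big)$$
defines a probability law on $\mathbb F_Q$ under which $\mathbb E\chi(j\zeta)=ue^{i\phi_j}$.

Unbalanced lists of length $d\le5$ give a finite set of functions $u^d\exp(i\sum_l\phi_{j_l})$ on $\Theta$. This set is closed under conjugation. Its members have mean zero and are linearly independent. Hence there is a bounded real function $f$ of mean zero whose integral against each of them is $-1$. Put $\varepsilon=1/\|f\|_\infty$, which depends only on $Q$.

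With probability $\varepsilon/(1+\varepsilon)$, set all $\zeta_a=0$ and call the observation *noiseless*. Otherwise, draw $(u,\phi)$ with density $1+\varepsilon f$, and draw the $\zeta_a$ independently from $\pi_{u,\phi}$. For an unbalanced list with $d\le5$,
$$\mathbb E\prod_i\chi(j_i\zeta_{a_i})=\frac{\varepsilon-\varepsilon}{1+\varepsilon}=0.$$
Take $\zeta$ independent of $\xi$. Together with (2.3), this shows that the variables $\xi_a+\zeta_a$ are uniform and five-wise independent. Identify $\mathbb F_Q$ with $\{0,\dots,Q-1\}$ in any way, and let $w_a=((\xi_a+\zeta_a)+U_a)/Q$, with independent uniform $U_a\in[0,1]$.

**The outlier.** Count the pairs of noiseless observations with the same seed. Since $Q^{2r}\asymp n^2$, this count has mean of order one and bounded second moment. It is therefore positive with probability bounded away from zero. Such a pair satisfies $\|x_i-x_j\|_\infty\le2\sqrt3/Q$. By (2.1), it gives $\varrho_n\ge1-6Q^{-2}-o_P(1)$. Take $Q$ large and apply Theorem 1.1(i). ∎

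## 3. Hoeffding decomposition and martingale representation

From now on, $\mathbf w$ is four-wise independent. Let $\mathcal F_k=\sigma(\mathbf w_1,\dots,\mathbf w_k)$ and $\mathbb E_k=\mathbb E(\cdot\mid\mathcal F_k)$.

**Proposition 3.1.** *There are $\mathcal F_k$-measurable vectors $y_k$ and real symmetric matrices $N_k$ with the following properties.*

*(A1) Given $\mathcal F_{k-1}$, the coordinates of $\sqrt n\,y_k$ are four-wise independent and centered, with variance one and bounded fourth moments.*

*(A2) $\mathbb E_{k-1}N_k=0$ and $\|N_k\|\le\ell/n$. For every $\mathcal F_{k-1}$-measurable complex symmetric $A$,*
$$\mathbb E_{k-1}|\operatorname{Tr}AN_k|^2\le\frac{\ell^2}{n^2}\|A\|_F^2,\qquad \mathbb E_{k-1}\|AN_kA\|_F^2\le\frac{\ell^2}{n^2}\|A\|_F^2\max_a\|Ae_a\|^2.$$

*(A3) $\|y_k-v_k\|\le\ell/\sqrt n$.*

*Put $H_k=\sum_{j\le k}(y_jy_j^\top+N_j)$ and $\bar y_k=n^{-1/2}\sum_{j\le k}y_j$. With probability tending to one, we have in operator norm*
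$$D(L-d_+)D=H_n-d_+-\tilde y\tilde y^\top+O(\ell/n).\tag{3.1}$$
*Here $D$ is diagonal, $\|D-I\|\le\ell/\sqrt n$, and $\|\tilde y-\bar y_n\|=O_P(\ell/\sqrt n)$. Moreover, with $\bar v=n^{-1/2}\sum_kv_k$,*
$$\Big\|L-\sum_kv_kv_k^\top+\bar v\bar v^\top\Big\|\to0\quad\text{in probability}.\tag{3.2}$$

The proof is in Section S1. From (A1) we get, for $\mathcal F_{k-1}$-measurable $A$ and $f$,
$$\mathbb E_{k-1}\big|y_k^\top Ay_k-\tfrac1n\operatorname{Tr}A\big|^2\le Cn^{-2}\|A\|_F^2,\qquad \mathbb E_{k-1}|f^\top y_k|^4\le Cn^{-2}\|f\|^4.\tag{3.3}$$

A *hybrid* is obtained by keeping the first $j$ increments and setting $y_k=v_k=g_k$, $N_k=0$ for $k>j$. The $g_k\sim N(0,I/n)$ are independent of each other and of the data. Every hybrid satisfies (A1)–(A3) in its natural filtration, and also (2.1). We denote its final matrix by
$$M_j=H_j+\sum_{k>j}g_kg_k^\top.$$
Thus $M_n=H_n$, and $M_0$ is a Wishart matrix.

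## 4. Strong local law and absence of outliers

The results of this section hold uniformly over all hybrids. Put $\mathcal N_k(x)=\#\{i:\lambda_i(H_k)\ge x\}$ and $\underline{\mathcal N}_k(x)=n\mu_{k/n}([x,\infty))$.

**Proposition 4.1** (Local law). *For each fixed $\epsilon>0$, the following hold w.h.p. for all $k\le n$:*
$$|\mathcal N_k(x)-\underline{\mathcal N}_k(x)|\le n^\epsilon\qquad(x\ge c/2),$$
$$\underline{\mathcal N}_k(x+n^{-1/2+\epsilon})-n^\epsilon\le\mathcal N_k(x)\le\underline{\mathcal N}_k(x-n^{-1/2+\epsilon})+n^\epsilon\qquad(x\in\mathbb R).$$

This still allows a few outliers. The next result controls them. Let $\mathcal E_m(\rho)$ be the event that $|\langle v_i,v_j\rangle|\le\rho c_n$ for all $i<j\le m$.

**Proposition 4.2** (Barrier). *Fix $\epsilon\in(0,\frac1{10}]$ and $\rho,\delta>0$. Let $n/2\le m\le n$ and $n^{-1/3+\epsilon}\le\theta\le C$. Define $q$ and $z$ by*
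$$\frac q{1-q}=\sqrt{\frac{c_n}{m/n+\theta}},\qquad z=\frac{c_n}q+\frac{m}{n(1-q)},$$
*so that $z-d_+(m/n)\asymp\theta^2$. Suppose that $q(1+\rho)\le1-2\delta$.*

*Then there is an event $\Xi\in\mathcal F_m$ with $\mathbb P(\mathcal E_m(\rho)\setminus\Xi)\le Cn^{-\epsilon/2}$, on which $H_m<z$ and $G=(z-H_m)^{-1}$ satisfies*
$$\|G\|\le n^{1/3+\epsilon/6}/\theta,\qquad\|G\|_F^2\le Cn/\theta,\qquad\max_aG_{aa}\prec1,\qquad\|Gv\|^2\prec1/\theta.$$
*Here $v$ is independent of $\mathcal F_m$ and is distributed as $x_1/\sqrt n$ or as $g_1$. In addition, $\mathbb E\,\mathbf 1_\Xi\|G\bar y_m\|^2\le C/\theta$.*

These propositions are proved in Sections S2 and S3. For the comparisons, fix
$$\gamma=10^{-4},\quad\eta_0=n^{-2/3-\gamma},\quad\psi_0=\frac1{n\eta_0},\quad n_1=\lceil n^{2/3+10\gamma}\rceil,\quad n_0=n-n_1.$$
The letter $E$ will denote a number of the form $d_++O(n^{-2/3})$.

We record one consequence of Proposition 4.1. For $i=1,2$, let $\varphi_i(\lambda)=\max(E-\lambda,\eta_0)^{-i}$. The square-root decay of $\mu_1$ at $d_+$ gives
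$$\int\varphi_1\,d\mu_1\le q_*+C\psi_0,\qquad n\int\varphi_2\,d\mu_1\le C\eta_0^{-2}.$$
Integrating by parts against the counting functions, we conclude that on the event $\lambda_1(M_j)\le E-\eta_0$,
$$\tfrac1n\operatorname{Tr}(E-M_j)^{-1}\le q_*+O_\prec(\psi_0),\qquad\|(E-M_j)^{-1}\|_F\prec\eta_0^{-1}.\tag{4.1}$$

## 5. Decoupling

Fix $\rho\in(0,c^{-1/2})$ and write $\mathcal E=\mathcal E_{n_0}(\rho)$. By (2.1), every hybrid with $j\ge n_0$ satisfies
$$\mathbb P(\mathcal E\setminus\mathcal E_n(\rho))\le Cn_1/n.\tag{5.1}$$
Let $\eta=n^{-2/3-2\gamma}$. Choose constants $\lim q_*<q_1<q_2<1$, and a smooth $F:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,q_1]$ and to $0$ on $[q_2,\infty)$. For $M<E$, put
$$\mathcal S(M)=\tfrac1n\operatorname{Tr}(E-M)^{-1}+\eta^2\operatorname{Tr}(E-M)^{-2},\qquad\Phi(M)=F(\mathcal S(M)).$$
Set $\Phi(M)=0$ otherwise. By (4.1), w.h.p.
$$\mathbf 1(\lambda_1(M_j)\le E-\eta_0)\le\Phi(M_j)\le\mathbf 1(\lambda_1(M_j)<E).\tag{5.2}$$

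**Proposition 5.1.** $\mathbb E\,\mathbf 1_{\mathcal E}\Phi(M_n)-\mathbb E\,\mathbf 1_{\mathcal E}\Phi(M_{n_0})\to0$.

*Proof.* Fix $k>n_0$, and condition on $\mathcal F_{k-1}$ and on $g_{k+1},\dots,g_n$. Put $B=H_{k-1}+\sum_{j>k}g_jg_j^\top$. We compare $\Phi(B+yy^\top+N)$ for $(y,N)=(y_k,N_k)$ and for $(y,N)=(g_k,0)$. In Steps 1 and 2, expectations are conditional. Let $\psi=\ell/(n\eta)$, so that $\|N\|\le\psi\eta$.

If $\Phi$ is nonzero for some value of $(y,N)$, then $B+N\le E-\eta$ and $\mathcal S(B+N)\le q_2$. Consequently $B<E$ and $\mathcal S(B)\le(1-\psi)^{-2}q_2$. We may assume these two inequalities, since otherwise both expectations vanish. With $G=(E-B)^{-1}$, we then have $\eta\|G\|_F\le1$, and $\alpha=\frac1n\operatorname{Tr}G$ is bounded away from $1$.

**Step 1: expansion.** Define
$$A=\tfrac1nG^2+2\eta^2G^3,\quad Y=y^\top Ay,\quad S=\eta\|Gy\|^2,\quad Z=y^\top Gy-\alpha,$$
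$$\varsigma=S+|Z|+\psi,\qquad\Upsilon=\eta\|GNG\|_F.$$
Then $0\le Y\le3S$ and $\Upsilon\le\psi$. By (3.3), $\mathbb E\varsigma^2\le C\psi^2$.

Let $\tilde Y,\tilde S,\tilde Z$ be defined with $\tilde G=(E-B-N)^{-1}$ in place of $G$, keeping $\alpha$ unchanged. Put $\Delta_N=\mathcal S(B+N)-\mathcal S(B)$. If $\tilde Z<1-\alpha$, the Sherman–Morrison formula gives
$$\Phi(B+yy^\top+N)=F\Big(\mathcal S(B)+\Delta_N+\frac{\tilde Y}{1-\alpha-\tilde Z}+\frac{\tilde S^2}{(1-\alpha-\tilde Z)^2}\Big).\tag{5.3}$$
Otherwise the left side is zero.

We have $\tilde G-G=(I-GN)^{-1}GNG$ and $\|GN\|\le\psi$. It follows that
$$|\tilde S-S|+|\tilde Z-Z|+|\tilde Y-Y|\le C\psi S,$$
$$|\Delta_N|\le C(\Upsilon+\psi^2),\qquad|\Delta_N-\operatorname{Tr}AN|\le C\psi(\Upsilon+\psi^2).$$
The identity $\tilde G^3-G^3=(\tilde G-G)\tilde G^2+G(\tilde G-G)\tilde G+G^2(\tilde G-G)$ also gives
$$|\tilde Y-Y|\le C(\Upsilon+\psi^2)S+C\eta\|Gy\|\|GNGy\|.$$

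Expand (5.3) to second order in $(\Delta_N,\tilde Y,\tilde S,\tilde Z)$. The remainder is $O(\min(\varsigma^2,\varsigma^3))$, including in the case $\tilde Z\ge1-\alpha$. Since $\mathbb E\operatorname{Tr}AN=0$, we obtain
$$\mathbb E\Phi(B+yy^\top+N)=\mathbb E\big[b_0+b_1Y+b_2Y^2+b_3YZ+b_4S^2\big]+O(\mathbb E\mathcal R).$$
The coefficients $b_i$ are bounded and depend only on $B$, and
$$\mathcal R=\min(\varsigma^2,\varsigma^3)+\psi\varsigma^2+\Upsilon\varsigma+\eta\|Gy\|\|GNGy\|.$$
In all cases $\mathbb E\mathcal R\le C\psi^2$.

**Step 2: the polynomial part.** For symmetric $A_1,A_2$, property (A1) gives
$$n^2\,\mathbb E(y^\top A_1y)(y^\top A_2y)=\operatorname{Tr}A_1\operatorname{Tr}A_2+2\operatorname{Tr}A_1A_2+\sum_a\kappa_a(A_1)_{aa}(A_2)_{aa},$$
where the fourth cumulants $\kappa_a$ are bounded. Also $0\le A\le3\eta G^2\le3G$. So the polynomial parts for the two choices of $y$ differ by at most
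$$C\psi^2\max_a\eta\|Ge_a\|\le C\psi^2.\tag{5.4}$$

**Step 3: gaining a power of $n$.** The matrix $B$ is the state of a hybrid at time $n-1$. Apply Proposition 4.2 with $m=n-1$, $\epsilon=1/100$ and $\theta=n^{-1/3+\epsilon}$. Its hypothesis holds because $\rho<c^{-1/2}$. By (5.1), $\mathbb P(\mathcal E\setminus\Xi)\le Cn^{-\epsilon/2}$.

On $\Xi$, put $G'=(z-B)^{-1}$ and $\kappa=z-E\asymp n^{-2/3+2\epsilon}$. Then $G=G'+\kappa GG'$ and $\|I+\kappa G\|\le2\kappa/\eta$. Proposition 4.2 and (A3) give $\|G'y\|^2\prec n^{1/3-\epsilon}$. Hence
$$S\le\kappa\|Gy\|^2\prec n^{-1/4},\qquad\eta^2\max_a\|Ge_a\|^2\le4\kappa^2\|G'\|\max_aG'_{aa}\prec n^{-1/2}.$$
The second bound improves (5.4) to $O_\prec(n^{-1/4}\psi^2)$. By (A2), it also bounds the conditional second moment of $\Upsilon$ by $O_\prec(n^{-1/2}\psi^2)$.

Next, let $Z'=y^\top G'y-\frac1n\operatorname{Tr}G'$. Since $0\le GG'\le G^2$, we have $\varsigma\le|Z'|+O_\prec(n^{-1/4})$. The conditional second moment of $Z'$ is at most $C/(n\theta)=Cn^{-2/3-\epsilon}$. Thus $\min(\varsigma^2,\varsigma^3)$ contributes $O(n^{-2/3-\epsilon})$.

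Finally, $\|GNGy\|\le(\psi+\kappa\Upsilon/\eta)\|G'y\|$. By Cauchy–Schwarz, the last term of $\mathcal R$ contributes
$$O_\prec\big(\psi^{1/2}\cdot\psi\cdot(\eta n^{1/3-\epsilon})^{1/2}\big)=O_\prec(\psi^2n^{-\epsilon/2}).$$

Off $\Xi$ we use the conditional bound $C\psi^2$. Each replacement therefore costs at most $n^{o(1)}\psi^2n^{-\epsilon/2}$. The total is $n^{14\gamma-\epsilon/2+o(1)}$, which tends to zero. ∎

## 6. Relaxation

**Proposition 6.1.** *With $\mathcal E$ as in Section 5,*
$$\mathbb P(\mathcal E)\,\mathbb P(\lambda_1(M_0)\le E-\eta_0)-o(1)\le\mathbb P(\mathcal E,\lambda_1(M_{n_0})\le E)\le\mathbb P(\mathcal E)\,\mathbb P(\lambda_1(M_0)\le E+\eta_0)+o(1).$$

*Proof.* Let $W=(g_{n_0+1},\dots,g_n)$ and $t=n_1/n$. Let $V,V'$ be, in either order, $H_{n_0}$ and an independent Wishart matrix made of $n_0$ Gaussian increments. It suffices to show that on $\mathcal E$,
$$\mathbb P(\lambda_1(V+WW^\top)<E\mid V)\ge\mathbb P(\lambda_1(V'+WW^\top)\le E-\eta_0\mid V')-o_P(1).\tag{6.1}$$
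Indeed, we then multiply by $\mathbf 1_{\mathcal E}$ and take expectations. The two orders give the two inequalities, with $E+\eta_0$ in place of $E$ for the upper one. We may assume $V'<E$.

**Step 1: comparison of the spectra.** Apply Proposition 4.2 with $m=n_0$, $\epsilon=\gamma$ and $\theta=n^{-1/3+\gamma}$. Except with probability $o(1)$, on $\mathcal E$ we have $\lambda_1(V)\le d_+(1-t)+o(t^2)$. Since $d_+-d_+(1-t)\ge(1+\sqrt{c_n})t+\sqrt{c_n}\,t^2/4$, this gives
$$E-\lambda_1(V)\ge\Delta:=(1+\sqrt{c_n})t+\sqrt{c_n}\,t^2/5.$$

Let $\sigma_i$ and $\sigma_i'$ be the decreasing eigenvalues of $\Sigma=(E-V)^{-1}$ and $\Sigma'=(E-V')^{-1}$. Put $r=\lceil n^\gamma\rceil$ and $\delta=n^{-2/5}$. By Proposition 4.1, $\lambda_{i+r}(V)\le\lambda_i(V')$ whenever $\lambda_{i+r}(V)\ge c/2$. Below $c/2$, the same holds up to an error $2n^{-1/2+\gamma}$. Therefore
$$\sigma_i\le1/\Delta\quad(i\le r),\qquad\sigma_{i+r}\le(1+\delta)\sigma_i'.$$

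Now $V+WW^\top<E$ if and only if $W^\top\Sigma W<I$. By the rotation invariance of $W$, the left side of (6.1) is at least the conditional probability that
$$(1+\delta)W^\top\Sigma'W+\Delta^{-1}\tilde W^\top\tilde W<I.\tag{6.2}$$
Here $\tilde W$ is an independent $r\times n_1$ matrix with $N(0,1/n)$ entries.

**Step 2: verification of (6.2).** Work on the event $\lambda_1(V'+WW^\top)\le E-\eta_0$, and put $R=(I-W^\top\Sigma'W)^{-1}$. By the Schur complement formula, the inverse of the block of $R$ indexed by $\{i,j\}$ is
$$I_2-\big(g_a^\top G^{(ij)}g_b\big)_{a,b\in\{i,j\}}.$$
Here $G^{(ij)}$ is the resolvent at $E$ of $V'+WW^\top$ with columns $i,j$ of $W$ removed. It is independent of these columns, and $0<G^{(ij)}\le(E-V'-WW^\top)^{-1}$. Gaussian concentration and (4.1) give
$$R_{ii}\le1+\sqrt{c_n}+O_\prec(\psi_0),\qquad R_{ij}\prec\psi_0\ \ (i\ne j),\qquad\|R\|_F\prec n_1\psi_0.$$

In particular, $\delta\|R\|=o(1)$. The matrix $\hat R=(R^{-1}-\delta)^{-1}$ thus satisfies
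$$0<\hat R\le R+2\delta R^2,\qquad I-(1+\delta)W^\top\Sigma'W\ge\hat R^{-1}.$$
So (6.2) follows from $\|\tilde W\hat R\tilde W^\top\|<\Delta$. Applying Gaussian concentration to the entries of $\tilde W\hat R\tilde W^\top$, we obtain
$$\|\tilde W\hat R\tilde W^\top\|\le\tfrac1n\operatorname{Tr}\hat R+O_\prec\Big(\frac{r\|R\|_F}n\Big)\le(1+\sqrt{c_n})t+O_\prec\big(rt\psi_0+\delta n\psi_0^2t^2\big).$$
Both errors are smaller than $t^2$ by a power of $n$. Hence (6.2) holds w.h.p. on the stated event, which proves (6.1). ∎

## 7. Edge universality for $K$

*Proof of Theorem 1.1(ii).* Combine (5.1), (5.2), Propositions 5.1 and 6.1, and Johnstone's theorem. Since $\eta_0=o(n^{-2/3})$ and $\mathrm{TW}_1$ is continuous, they give the assertion with $\lambda_1(H_n)-d_+$ in place of $\frac32(\lambda_1(K)-\lambda_+)=\lambda_1(L)-d_+$.

To remove the rank-one term in (3.1), use Proposition 4.2 with $m=n$, $\epsilon=1/100$ and $\theta=n^{-1/3+\epsilon}$. Proposition 4.1 gives $z-\lambda_1(H_n)\le n^{-2/3+3\epsilon}$ w.h.p. Let $u$ be a top unit eigenvector of $H_n$. On $\Xi$,
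$$0\le\lambda_1(H_n)-\lambda_1(H_n-\tilde y\tilde y^\top)\le\langle u,\tilde y\rangle^2\le2(z-\lambda_1(H_n))^2\|G\bar y_n\|^2+2\|\tilde y-\bar y_n\|^2.$$
The right side is $O_P(n^{-1+6\epsilon})$. Finally, by the min–max principle, conjugation by $D$ multiplies $\lambda_1(L-d_+)$ by $1+o(1)$. This proves the claim. ∎

*Proof of Theorem 1.1(i).* We have $\varrho_n\le3$, and $\Lambda_c$ is continuous and nondecreasing. It is therefore enough to prove the two bounds below for fixed $\rho>0$.

**Upper bound.** Fix $z>\Lambda_c(\rho)$. By (1.2), $q=\underline m_1(z)$ satisfies $\limsup q(1+\rho)<1$, and the corresponding $\theta$ is of order one. Proposition 4.2 and (3.1) show that $\lambda_1(L)\le z+o_P(1)$ on $\{\varrho_n\le\rho\}$.

**Lower bound.** Proposition 4.1, (3.1) and interlacing give $\lambda_1(L)\ge d_+-o_P(1)$. Now let $\rho>c^{-1/2}$ and $(1+\sqrt c)^2<z_*<\Lambda_c(\rho)$, so that $\liminf(1+\rho)\underline m_1(z_*)>1$. We show that $\lambda_1(L)\ge z_*-o_P(1)$ on $\{\varrho_n\ge\rho\}$.

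Put $A=\sum v_kv_k^\top$ and $\mathcal C=A-\bar v\bar v^\top$. We first claim that, for fixed $z\in\mathbb C^+$ and uniformly over deterministic bounded $v$,
$$v^\top(z-\mathcal C)^{-1}v-\|v\|^2\underline m_1(z)/c_n\to0\quad\text{in probability}.\tag{7.1}$$
Let $G=(z-A)^{-1}$, and let a superscript $(k)$ denote deletion of $v_k$. The variables
$$s_k=(1-v_k^\top G^{(k)}v_k)^{-1}=1+v_k^\top Gv_k$$
are bounded. By (3.1)–(3.3) and Proposition 4.1, $s_k-(1-\underline m_1(z))^{-1}\to0$ in $L^2$. Take expectations in the identities
$$z\,v^\top Gv-\|v\|^2=\sum_ks_k(v^\top v_k)(v_k^\top G^{(k)}v),\qquad v^\top G\bar v=n^{-1/2}\sum_ks_k\,v^\top G^{(k)}v_k.$$
Using (3.3) and (1.2), we find $\mathbb E\,v^\top Gv=\|v\|^2\underline m_1(z)/c_n+o(1)$ and $\mathbb E\,v^\top G\bar v=o(1)$.

Deleting $v_k$ changes these two forms by
$$s_k(v^\top G^{(k)}v_k)^2\quad\text{and}\quad s_k(v^\top G^{(k)}v_k)\big(n^{-1/2}+v_k^\top G^{(k)}\bar v^{(k)}\big).$$
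Each change is $O(1/n)$ in $L^2$, so both variances are $O(1/n)$ by Efron–Stein. Since $|1+\bar v^\top G\bar v|^{-1}\le1+\|\bar v\|^2/\operatorname{Im}z=O_P(1)$, the Sherman–Morrison formula proves (7.1).

For a pair $i<j$, let $\mathcal C'$ be the centered matrix formed from the other $n-2$ vectors, and let $\mathfrak m$ be their mean. The decomposition of the sample variance gives
$$\mathcal C\ge\mathcal C'+\tfrac{n-2}n\sum_{k\in\{i,j\}}(v_k-\mathfrak m)(v_k-\mathfrak m)^\top\ge\mathcal C'+vv^\top-o_P(1),$$
uniformly over pairs, where $v=(v_i\pm v_j)/\sqrt2$.

Condition on $v_i,v_j$ with overlap at least $\rho$ and with norms as in (2.1). For one choice of sign, $\|v\|^2\ge(1+\rho-o(1))c_n$. If $\mathcal C'+vv^\top<z_*$, then $\mathcal C'<z_*$ and $v^\top(z_*-\mathcal C')^{-1}v<1$. But (7.1) also holds for $\mathcal C'$, and it implies weak convergence of the spectral measure at $v$. Testing this measure against a bounded truncation of $(z_*-\lambda)^{-1}$ shows that this event has conditional probability $o(1)$, uniformly.

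By (2.1), a given pair has overlap at least $\rho$ with probability $O(n^{-2})$. A union bound over the pairs and (3.2) finish the proof. ∎

*Proof of Corollary 1.4.* Under six-wise independence, apply Theorem 1.1(ii) and the last claim of Lemma 2.1. Under four-wise independence with $c\le1$, apply Theorem 1.1(ii) with $\rho=1-\delta$, use (2.2), and let $\delta\downarrow0$. The matching lower bounds on $k_*(c)$ follow from Theorem 1.2. ∎

## Supplementary material

### S1. Proof of the martingale representation

We may assume that the marginals are uniform on $[0,1]$. For $w,w'\in[0,1]$, write $x=\sqrt3(2w-1)$ and $x'=\sqrt3(2w'-1)$. Define $h$ and $r$ by
$$\sqrt3\operatorname{sign}(w-w')=x-x'+h(w,w')=x+r(w,w').$$
Direct integration, as in [4], gives
$$\mathbb E[h\mid w]=\mathbb E[h\mid w']=0,\qquad\mathbb E[xh\mid w']=\phi(w'):=\tfrac12(1-x'^2).$$
These functions act entrywise on vectors. The notation $\tilde O(\cdot)$ hides powers of $\log n$.

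**Step 1: a good event.** Let $\Omega_k\in\mathcal F_k$ be the event that, for all $k'\le k$ and all $a$,
$$\sup_w\Big|\sum_{j\le k'}h(w,w_{aj})\Big|+\Big|\sum_{j\le k'}\phi(w_{aj})\Big|\le\sqrt n\log n,$$
$$\sup_{\mathbf w\in[0,1]^p}\Big\|\sum_{j\le k'}r(\mathbf w,\mathbf w_j)r(\mathbf w,\mathbf w_j)^\top\Big\|+\Big\|\sum_{j\le k'}x_jx_j^\top\Big\|\le n\log^4n.$$
We claim that $\mathbb P(\Omega_n)\to1$. The first line follows from DKW and Hoeffding's inequality.

For the second line, expand $r(w,\cdot)$ in the $\pm1$-valued Haar functions $\chi_I$, down to dyadic intervals of length about $n^{-4}$. This function has mean zero and a single jump. So each level contributes at most one term, with a bounded coefficient. The remainder is bounded and is supported on one interval of the finest level.

At level $l$, the matrix $(\chi_I(w_{aj}))_{(a,I),j}$ has independent columns of squared length $p$. By pairwise independence, their second moment matrix is $2^{-l}I$. The matrix Chernoff bound shows that this matrix has norm $O(\sqrt{n\log n})$, except with probability $O(n^{-1})$. For any $\mathbf w$, level $l$ of the expansion is a submatrix of it with boundedly rescaled rows.

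With probability tending to one, no two entries of a row of the data lie in the same finest interval. The remainder then has Frobenius norm $O(\sqrt p)$ for every $\mathbf w$. Summing over the $O(\log n)$ levels bounds the first norm. The second norm is bounded by the same Chernoff inequality, and the claim follows.

Off $\Omega_{k-1}$, set $y_k=v_k$ and $N_k=0$. We now work on $\Omega_{k-1}$. The bounds in the next two steps hold for every value of $\mathbf w_k$.

**Step 2: the Doob martingale.** Let
$$L^\#=L+\frac1{n(n-1)}\sum_{i\ne j}x_ix_j^\top,\qquad\mathcal M_k=\mathbb E_kL^\#-d_+.$$
Thus $\mathcal M_0=(1-d_+)I$. The matrix $L^\#+\frac12I$ is $\frac1{n(n-1)}$ times the sum over pairs of the symmetric kernel $xx^\top+xh^\top+hx^\top+rr^\top$. By pairwise independence, $\mathbb E[rr^\top\mid\mathbf w]=\operatorname{diag}(3-x_a^2)$. Therefore
$$\mathcal M_k-\mathcal M_{k-1}=\tfrac1n(1-\mathbb E_{k-1})\big[(x_k+b_k)(x_k+b_k)^\top+C_k\big],\tag{S.1}$$
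where
$$b_k=\frac1{n-1}\sum_{j<k}h(\mathbf w_k,\mathbf w_j),$$
$$C_k=\frac1{n-1}\Big[\sum_{j<k}r(\mathbf w_k,\mathbf w_j)r(\mathbf w_k,\mathbf w_j)^\top+(n-k)\operatorname{diag}(3-x_{ak}^2)\Big]-b_kb_k^\top.$$
We have $\|b_k\|_\infty=\tilde O(n^{-1/2})$ and $\|C_k\|=\tilde O(1)$. Summing (S.1) also gives $\|\mathcal M_k\|=\tilde O(1)$.

**Step 3: the conjugation.** Define the diagonal martingale
$$D_k=I-\frac1{n-1}\sum_{j\le k}\operatorname{diag}\phi(\mathbf w_j).$$
Given $\mathcal F_{k-1}$, the variable $x_{ak}+b_{ak}$ is a centered function of $w_{ak}$. Its variance is
$$\sigma_a^2=1+2\big(1-(D_{k-1})_{aa}\big)+\tilde O(1/n)=(D_{k-1})_{aa}^{-2}+\tilde O(1/n).$$
Set $y_{ak}=(x_{ak}+b_{ak})/(\sigma_a\sqrt n)$. Then (A1) holds. Also $\|y_k-v_k\|_\infty=\tilde O(1/n)$, which gives (A3).

Let $X_k=D_k\mathcal M_kD_k-D_{k-1}\mathcal M_{k-1}D_{k-1}$, and write $\partial D=D_k-D_{k-1}$, so that $\|\partial D\|=O(1/n)$. By (S.1) and the formula for $\sigma_a$,
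$$X_k=y_ky_k^\top+\tilde O(1/n).$$
Since $\mathcal M_k$ and $D_k$ are martingales,
$$\mathbb E_{k-1}X_k=P+P^\top+\tilde O(n^{-2}),\qquad P=\tfrac1n\mathbb E_{k-1}\big[\partial D\,(x_k+b_k)(x_k+b_k)^\top\big]D_{k-1}.$$
The matrix $P$ is diagonal, by pairwise independence and centering. Its entries are $O(n^{-2})$. Hence $\mathbb E_{k-1}X_k=\tilde O(n^{-2})$.

Define $N_k=(1-\mathbb E_{k-1})(X_k-y_ky_k^\top)$. It is centered and has norm $\tilde O(1/n)$. Moreover,
$$X_k=y_ky_k^\top+N_k-I/n+\tilde O(n^{-2}).$$
Summing over $k$ gives, on $\Omega_n$,
$$D_n(L^\#-d_+)D_n=H_n-d_++\tilde O(1/n).$$
Also $L^\#=L+\bar v\bar v^\top+\tilde O(1/n)$, with $\|\bar v\|=\tilde O(1)$. This proves (3.1) with $D=D_n$ and $\tilde y=D_n\bar v$. The bound on $\tilde y-\bar y_n$ follows from $\mathbb E\|\bar v\|^2=c_n$ and from $\mathbb E\|\bar v-\bar y_n\|^2\le\ell^2/n$, which holds because the $y_k-v_k$ are martingale differences.

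**Step 4: the remaining bounds.** The $(a,b)$ entry of $N=N_k$ depends on $\mathbf w_k$ only through $(w_{ak},w_{bk})$. So the second moments in (A2) involve at most four coordinates at a time. They may therefore be computed under the product law, for which $N$ is still centered.

Let $N^{[a]}$ be $N$ with row and column $a$ set to zero. It does not depend on $w_{ak}$, and
$$|\operatorname{Tr}A(N-N^{[a]})|\le3\|Ae_a\|\|N\|,$$
$$\|A(N-N^{[a]})A\|_F\le\|Ae_a\|\big(2\|ANe_a\|+\|N\|\|Ae_a\|\big).$$
Square these bounds and sum over $a$. The Efron–Stein inequality gives (A2).

Finally, the matrix Azuma inequality gives $\|\sum N_k\|\prec n^{-1/2}$. Put $\delta_k=y_k-v_k$. We have $\|\delta_k\|^2\le\ell^2/n$, and $\mathbb E_{k-1}\delta_k\delta_k^\top$ is diagonal of size $\tilde O(n^{-2})$. The same inequality gives $\|\sum\delta_k\delta_k^\top\|\prec n^{-1/2}$. Together with $\|\sum v_kv_k^\top\|=\tilde O(1)$, these bounds show that $\|H_n-\sum v_kv_k^\top\|\to0$ in probability. Now (3.2) follows from (3.1). ∎

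### S2. Proof of the strong local law

**Lemma S2.1.** *Fix $\epsilon>0$. Let $1\le m\le n$, $z=x+i\eta\in\mathbb C^+$, $q=\underline m_{m/n}(z)$ and $\iota=|\operatorname{Im}q|$. Assume that $n\eta\iota\ge n^\epsilon$. Assume also that either $|z|\ge c/2$ or all $N_k$ vanish. Under (A1) and (A2), w.h.p.*
$$|\operatorname{Tr}(z-H_m)^{-1}-nq|\le n^{\epsilon/2}/\eta.$$

*Proof.* Put
$$\sigma_0=\frac1{1-q},\quad z_k=\frac{c_n}q+\frac{k\sigma_0}n,\quad\eta_k=\operatorname{Im}z_k,\quad G_k=(z_k-H_k)^{-1}.$$
Then $z_m=z$ and $|\sigma_0|\iota\le1$. The imaginary parts decrease according to
$$\eta_{k+1}=(1-\beta_k)\eta_k,\qquad\beta_k=\frac{|\sigma_0|^2\iota}{n\eta_k}\le n^{-\epsilon}.$$
In this proof only, $\eta_0$ denotes $\operatorname{Im}z_0$. It is at most $c_n/\iota\le Cn\eta$, so $\sum\beta_k\le C\log n$.

By (1.2), $|q|\le C(1+|z|^{-1})$. Thus, in either case of the lemma, $J=\sigma_0/n-N_{k+1}$ satisfies $\|J\|\le C\ell|\sigma_0|/n$.

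Let $u_k=\eta_k(\operatorname{Tr}G_k-nq)$, so that $u_0=0$. Stop when $|u_k|>n^{\epsilon/2}$. Before this time, abbreviate $G=G_k$, $y=y_{k+1}$ and $\alpha_j=\frac1n\operatorname{Tr}G^j$, and put $\sigma=(1-\alpha_1)^{-1}$. Then
$$\sigma=\sigma_0\big(1+O(n^{-\epsilon/2})\big),\qquad\|G\|_F^2=\frac{n|\operatorname{Im}\alpha_1|}{\eta_k}\le(1+n^{-\epsilon/2})\frac{n\iota}{\eta_k}.$$
Write $\hat G=G+\Delta$, where $\Delta=Gyy^\top G/(1-y^\top Gy)$. We have $\|\Delta\|_{\rm tr}\le1/\eta_k$, and the resolvent identity gives
$$\operatorname{Tr}G_{k+1}-\operatorname{Tr}G=\operatorname{Tr}\Delta-\operatorname{Tr}G^2J-\operatorname{Tr}(\hat G^2-G^2)J+\operatorname{Tr}\hat GJG_{k+1}J\hat G.$$
We estimate the four terms after multiplication by $\eta_k$. All means and variances are conditional on $\mathcal F_k$.

*First term.* Set
$$Z=\sigma(y^\top Gy-\alpha_1),\qquad Z'=\eta_k\sigma(y^\top G^2y-\alpha_2),\qquad b=\eta_k\sigma\alpha_2.$$
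The variables $Z,Z'$ are centered, with second moments $O(\beta_k)$ by (3.3). The variable $X=\eta_k\operatorname{Tr}\Delta$ satisfies $|X|\le1$ and $X-b=Z'+ZX$. Hence $|X-b|\le|Z|+|Z'|$ and
$$X-b-Z'-bZ=Z(X-b).$$
So $X$ has mean $b+O(\beta_k)$ and variance $O(\beta_k)$.

*Second term.* Its mean is $-\eta_k\sigma_0\alpha_2$. By (A2), its centered part is bounded by $C\ell$ and has variance $O(\ell^2\beta_k)$.

*Third term.* It is at most $2\|J\|\|\Delta\|_{\rm tr}\le1$ in modulus. We also have
$$\|\Delta\|_{\rm tr}\le2|\sigma|\|Gy\|^2+\eta_k^{-1}\mathbf 1(|Z|>\tfrac12).$$
So its first and second absolute moments are $O(\ell\beta_k)$.

*Fourth term.* It is at most $2\|J\|^2\|\hat G\|_F^2=O(\ell^2\beta_k)$.

Since $\sigma-\sigma_0=\sigma\sigma_0(\alpha_1-q)$, we arrive at
$$u_{k+1}=a_ku_k+\xi_{k+1}+O(\ell^2\beta_k),\qquad a_k=(1-\beta_k)(1+\sigma\sigma_0\alpha_2/n).$$
The $\xi_{k+1}$ are martingale differences, bounded by $C\ell$, with conditional variances $O(\ell^2\beta_k)$. The coefficients satisfy
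$$|a_k|\le1+Cn^{-\epsilon/2}\beta_k,\qquad|a_k-1|\le C\beta_k.$$
Thus the products $\prod_{j<i<k}a_i$ are bounded, and their total variation in $j$ is $O(\log n)$. By Freedman's inequality, all partial sums of the $\xi_j$ are $O(\ell\log^2n)$ w.h.p. Summation by parts gives $|u_k|\le C\ell^2\log^3n$, up to and including the stopping time. So w.h.p. the process does not stop. ∎

*Proof of Proposition 4.1.* Let $\nu$ be a finite measure and $s(z)=\int(z-\lambda)^{-1}d\nu$. We use Pleijel's formula
$$\frac\pi2\int\operatorname{sign}(x-\lambda)\,d\nu=\int_\eta^\infty\operatorname{Re}s(x+iy)\,dy+\eta\operatorname{Re}s(x+i\eta)+O\big(\eta|\operatorname{Im}s(x+i\eta)|\big).$$
It follows from the bound $|\arctan(\eta/a)-\eta a/(a^2+\eta^2)|\le C\eta^2/(a^2+\eta^2)$. An atom at $x$ is absorbed by the error term.

For $1/n\le|x|\le n^2$, choose $\eta$ so that $n\eta|\operatorname{Im}\underline m_{k/n}(x+i\eta)|=n^{\epsilon/2}$. The left side increases with $\eta$, and $n^{-2}\le\eta\le n^2$. By a polynomial net, Lemma S2.1 applies simultaneously at $x+iy$ for $\eta\le y\le n^4$. The range $y>n^4$ is negligible, since the two measures have equal mass and are supported in $[-n^2,n^2]$ w.h.p.

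Pleijel's formula now gives $|\mathcal N_k(x)-\underline{\mathcal N}_k(x)|\le Cn^{\epsilon/2}$ for $x\ge c/2$. For the matrix $\sum_{j\le k}y_jy_j^\top$, it gives the same bound for all $|x|\ge1/n$. Uniformity in $x$ follows from a net and monotonicity. The second assertion follows from Weyl's inequality, because $\max_k\|\sum_{j\le k}N_j\|\prec n^{-1/2}$ by the matrix Azuma inequality. ∎

### S3. Proof of the barrier estimate

**Step 1: the stopping time.** For $0\le k\le m$, put
$$\sigma_0=\frac1{1-q},\quad z_k=\frac{c_n}q+\frac{k\sigma_0}n,\quad G_k=(z_k-H_k)^{-1},\quad\theta_k=\theta+\frac{m-k}n.$$
From (1.2),
$$\underline m_{k/n}(z_k)=q,\qquad-\sigma_0^2\,\underline m_{k/n}'(z_k)=1/\theta_k,\qquad z_k-d_+(k/n)\asymp\theta_k^2.$$
Introduce the control parameters
$$\Psi_k=(n\theta_k)^{-1/2},\qquad\omega_k=n^{-2/3+\epsilon/4}/\theta_k,\qquad \varepsilon_k=\omega_k\Psi_k.$$
They satisfy $\theta_{k+1}=\theta_k(1-\Psi_k^2)$ and $n^{1/3}\Psi_k^2\le\omega_k\le n^{-\epsilon/4}\Psi_k$, as well as
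$$\sum\varepsilon_k\le Cn^{-\epsilon/4},\qquad\sum\omega_k^2\le Cn^{-\epsilon/2},\qquad\sum\Psi_k^4\le Cn^{-2/3}.\tag{S.2}$$

Let $\tau$ be the first $k\in\{1,\dots,m\}$ at which one of the following occurs, with $\tau=\infty$ if there is none:

(a) $y_k^\top G_{k-1}y_k>1-\delta$;

(b) $\theta_k^3\operatorname{Tr}G_k^3>n^{1+\epsilon/2}$;

(c) $|\frac1n\operatorname{Tr}G_k-q|>n^{\epsilon/20}\Psi_k$, or $|\sigma_0^2n^{-2}\operatorname{Tr}G_k^2-\Psi_k^2|>\varepsilon_k$.

We take $\Xi=\{\tau=\infty\}$.

Fix $k<\min(\tau,m)$ and assume inductively that $G=G_k>0$. Drop the index $k$ from the control parameters, and write $\Gamma=\|G\|$, $y=y_{k+1}$ and $J=\sigma_0/n-N_{k+1}$. Since (b) has not occurred, $\Gamma/n\le n^{-\epsilon/12}\omega$, and so $\Gamma\|J\|\le\omega$. Define
$$\sigma=\frac{\mathbf 1(y^\top Gy\le1-\delta)}{1-y^\top Gy},\qquad\hat G=G+\sigma Gyy^\top G,\qquad G^+=(\hat G^{-1}+J)^{-1}.$$
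Then $0<G^+\le CG$. Unless (a) occurs at time $k+1$, we have $G^+=G_{k+1}$. This continues the induction.

If neither (a) nor (b) occurs at time $k$, then Proposition 4.1 and integration by parts give, for $j=1,2$,
$$\operatorname{Tr}G_k^j-n\int(z_k-\lambda)^{-j}d\mu_{k/n}\prec\big(n^{1/3+\epsilon/6}/\theta_k\big)^j+\sqrt n.$$
So w.h.p. the process is not stopped by (c) alone.

**Step 2: one-step estimates.** In this step, $\mathbb E$ denotes $\mathbb E_k$ on $\{k<\tau\}$. We have $|\sigma-\sigma_0|\le C|y^\top Gy-q|$. By (3.3) and the failure of (c),
$$\|\sigma-\sigma_0\|_{L^2}\le Cn^{\epsilon/20}\Psi,\quad\mathbb E\|Gy\|^2\le Cn\Psi^2,\quad\operatorname{Var}\|Gy\|^2\le C\Gamma^2\Psi^2.$$
Also $\sigma\|Gy\|^2\le C\Gamma$. By Cauchy–Schwarz, for every $\mathcal F_k$-measurable $A$,
$$\mathbb E\,\sigma y^\top Ay=\frac{\sigma_0}n\operatorname{Tr}A+O(\varepsilon\|A\|_{\rm tr}/\Gamma),\tag{S.3}$$
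$$\mathbb E\,\sigma^2\|Gy\|^2y^\top Ay=(\Psi^2+O(\varepsilon))\operatorname{Tr}A\qquad\text{if }A\ge0.\tag{S.4}$$

*The cubic trace.* Taylor's formula gives
$$\operatorname{Tr}(G^+)^3=\operatorname{Tr}\hat G^3-3\operatorname{Tr}\hat G^4J+O(\omega^2\operatorname{Tr}G^3),$$
and
$$\operatorname{Tr}\hat G^3=\operatorname{Tr}G^3+3\sigma y^\top G^4y+3\sigma^2\|Gy\|^2y^\top G^3y+\sigma^3\|Gy\|^6.$$
The last term is at most $C\theta_k^{-3}+C\Gamma(\|Gy\|^2-\mathbb E\|Gy\|^2)^2$. Its mean is therefore at most $C\theta_k^{-3}+C\omega^2\operatorname{Tr}G^3$.

In the expansion of $\hat G^4-G^4$, the terms linear in $\sigma$ have expected trace norm at most
$$Cn^{-1}(\operatorname{Tr}G^2\operatorname{Tr}G^8)^{1/2}\le C\Psi\Gamma\operatorname{Tr}G^3.$$
The other terms have expected trace norm at most $C\Gamma^2\mathbb E\|Gy\|^4\le C\Gamma^2\operatorname{Tr}G^3/n$. Here we used $(\operatorname{Tr}G^2)^2\le\operatorname{Tr}G\operatorname{Tr}G^3$. Hence
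$$\mathbb E\operatorname{Tr}\hat G^4J=\frac{\sigma_0}n\operatorname{Tr}G^4+O(\varepsilon\operatorname{Tr}G^3).$$
By (S.3), the terms containing $\operatorname{Tr}G^4$ cancel. With (S.4), we obtain
$$\mathbb E\operatorname{Tr}(G^+)^3\le(1+3\Psi^2+C\varepsilon)\operatorname{Tr}G^3+C\theta_k^{-3}.\tag{S.5}$$

*Quadratic forms.* For an $\mathcal F_k$-measurable vector $v$, put
$$R=v^\top Gv,\quad f=Gv,\quad g=y^\top f,\quad d=\sigma g\,Gy,\quad h=f+d=\hat Gv.$$
Then $\|f\|^2+\|h\|^2\le C\Gamma R$, and
$$v^\top G^+v=R+\sigma g^2-h^\top Jh+O(\omega^2R).$$
Since $\mathbb E\|d\|\le C\Psi\|f\|$, we have $\mathbb E\,h^\top Jh=\sigma_0\|f\|^2/n+O(\varepsilon R)$. By (S.3) and (3.3), the increment $\partial R=v^\top G^+v-R$ satisfies
$$\partial R=\sigma g^2+O(\omega R),\quad|\partial R|\le CR,\quad|\mathbb E\,\partial R|\le C\varepsilon R,\quad\mathbb E(\partial R)^2+\mathbb Eg^4\le C\omega^2R^2.\tag{S.6}$$

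*Norms.* Similarly,
$$\|G^+v\|^2=\|f\|^2+2f^\top d+\|d\|^2-2h^\top\hat GJh+O(\omega^2\|h\|^2).$$
By (S.4), $\mathbb E\|d\|^2=(\Psi^2+O(\varepsilon))\|f\|^2$. Both $\mathbb Ef^\top d$ and $\mathbb Eh^\top\hat GJh$ equal $\sigma_0f^\top Gf/n+O(\varepsilon\|f\|^2)$. The first assertion is (S.3). For the second, use
$$h^\top\hat GJh=f^\top GJf+\sigma(f^\top Gy)(y^\top GJf)+O\big(\omega\|d\|(\|f\|+\|d\|)\big)$$
and Cauchy–Schwarz. Furthermore, (3.3) gives $\mathbb E(f^\top d)^2+\mathbb E\|d\|^4\le C\omega^2\|f\|^4$.

Put $X=\theta_k\|f\|^2$, $\partial X=\theta_{k+1}\|G^+v\|^2-X$ and $X_y=\theta_k\|Gy\|^2$. We have shown
$$|\mathbb E\,\partial X|\le C\varepsilon X,\qquad\mathbb E(\partial X)^2\le C\omega^2X^2,\tag{S.7}$$
$$|\partial X|\le C\omega X+C\,\mathbf 1(\sigma\ne0)\big(|g|\sqrt{XX_y}+g^2X_y\big).\tag{S.8}$$

**Step 3: iteration.** By (S.5), the quantity $\theta_k^3\operatorname{Tr}G_k^3$ grows in one step, in conditional mean, by at most a factor $1+C\varepsilon_k$ and an additive constant. Its initial value is $O(n)$. Optional stopping, (S.2) and Markov's inequality show that the process is stopped by (b), and not by (a), with probability $O(n^{-\epsilon/2})$.

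Let $v$ be independent of the increments under consideration, with $\|v\|$ bounded in every $L^r$. By (S.6), each fixed moment of $v^\top G_kv$ grows by at most a factor $1+C_r\varepsilon_k$ per step. Thus
$$v^\top G_kv\prec1\quad\text{on }\{k<\tau\}.\tag{S.9}$$
Taking $v=e_a$ gives the bound on the diagonal entries.

Next, fix an integer $r\ge4$. Let $\mathfrak M_k$ be the larger of the two values of $\mathbb E[X^r;k<\tau]$ obtained when $v$ is an independent copy of $x_1/\sqrt n$ or of $g_1$. By (A3), $X_y\le2\theta_k\|Gv_{k+1}\|^2+2$. Hence
$$\mathbb E[X_y^r;k<\tau]\le C(\mathfrak M_k+1).$$
On $\{\sigma\ne0\}$ we have $g^2\le R\,y^\top Gy\le R\prec1$. So (S.8) gives, w.h.p.,
$$|\partial X|^r\le C\omega^2X^r+n^{\epsilon/8}g^4(X^r+X_y^r)\mathbf 1(\sigma\ne0).$$
In the term $g^4X^r$, integrate first over $y$ and use (S.6) and (S.9). In the term $g^4X_y^r$, integrate first over $v$. This gives the factor $Cn^{-2}\|Gy\|^4\le C\omega^2$. Consequently
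$$\mathbb E[|\partial X|^r;k<\tau]\le Cn^{\epsilon/4}\omega^2(\mathfrak M_k+1)\le C\varepsilon(\mathfrak M_k+1).$$
The exceptional event is negligible, since all the variables have polynomially bounded moments.

Combine this with (S.7) and the inequality
$$(X+\partial X)^r\le X^r+rX^{r-1}\partial X+C\big(X^{r-2}(\partial X)^2+|\partial X|^r\big).$$
We obtain $\mathfrak M_{k+1}+1\le(1+C\varepsilon_k)(\mathfrak M_k+1)$. Since $r$ is arbitrary,
$$\theta_k\|G_kv\|^2\prec1\quad\text{on }\{k<\tau\}.\tag{S.10}$$

For the vector $\bar y_k$, take $f=G\bar y_k$ and write $G^+\bar y_{k+1}=G^+\bar y_k+n^{-1/2}G^+y$. In conditional $L^2$, the difference $G^+\bar y_k-f$ is $O(\Psi\|f\|)$. Moreover,
$$G^+y=\sigma'Gy+O(\omega\|Gy\|),\qquad\sigma'=1+\sigma y^\top Gy,$$
where $\sigma'$ is bounded and $\|\sigma'-\sigma_0\|_{L^2}\le Cn^{\epsilon/20}\Psi$. Using $\mathbb E_ky=0$ and (S.7), we get
$$\mathbb E_k\|G^+\bar y_{k+1}\|^2\le(1+\Psi^2+C\varepsilon)\|f\|^2+C\Psi^2(1+\|f\|).$$
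So the conditional mean of $1+\theta_k\|G_k\bar y_k\|^2$ grows by at most a factor $1+C\varepsilon_k+C/(n\sqrt{\theta_k})$ per step. The product of these factors is bounded. This proves $\mathbb E\,\mathbf 1_\Xi\|G_m\bar y_m\|^2\le C/\theta$.

It remains to exclude (a).

**Step 4: only large jumps matter.** Let $s=n^{-\epsilon/10}$, and let $\sigma_j$ be the value of $\sigma$ at step $j$. For $v$ as in (S.9), we claim that w.h.p., for all $k<\tau$,
$$v^\top G_kv=\frac q{c_n}\|v\|^2+\sum_{j\le k}\sigma_j(y_j^\top G_{j-1}v)^2\,\mathbf 1\big(|y_j^\top G_{j-1}v|>s\big)+O(s).\tag{S.11}$$
By (S.9), we may stop when $R>n^{\epsilon/20}$. By (S.6), the increment $\partial R-\sigma g^2\mathbf 1(|g|>s)$ is then bounded by $Cs^2$. Its conditional mean is $O(\varepsilon R+\omega^2R^2/s^2)$, and its conditional second moment is $O(\omega^2R^2)$. By (S.2), these sum to $O(s^2)$ and $O(s^4)$, respectively. Freedman's inequality proves (S.11).

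**Step 5: each observation has at most one large jump.** For $j<i\le m$, write $j\to i$ if $j<\tau$ and
$$|y_j^\top G_{j-1}v_i|>s/2,\qquad\theta_{j-1}\|G_{j-1}v_i\|^2\le n^{1/100},\qquad\theta_{j-1}\|G_{j-1}y_j\|^2\le n^{1/100}.$$
By (S.10) and (A3), the last two conditions hold w.h.p. whenever $j<\tau$. Applying (3.3) either to $y_j$ or to $v_i$ gives
$$\mathbb P(j\to i\mid\mathcal F_{j-1},v_i)\le n^{1/10}\Psi_{j-1}^4,\qquad\mathbb P(j\to i\mid\mathcal F_j)\le n^{1/10}\Psi_{j-1}^4.$$
Call a triple $j'<j<i$ *bad* if $j\to i$ and, in addition, $j'\to i$ or $j'\to j$. By the two bounds and (S.2), the expected number of bad triples is at most
$$Cn\,(n^{1/10-2/3})^2=Cn^{-2/15}.$$

We may therefore assume that there is no bad triple. By (2.1), we may assume that all $\|v_i\|^2=c_n+o(1)$. We may also assume (S.11) for $v_i$ at times before $i$, and for $v_i\pm v_j$ at times before $\min(i,j)$. The excluded events have total probability $O(n^{-\epsilon/2})$.

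Suppose that $\mathcal E_m(\rho)$ holds and that (a) occurs at time $i=\tau$. Since $\|G_k\|\|y_{k+1}-v_{k+1}\|^2=o(1)$ for $k<\tau$, replacing $y_{k+1}$ by $v_{k+1}$ changes each form below by $o(1)$.

If no $j$ satisfies $j\to i$, then (S.11) gives $y_i^\top G_{i-1}y_i=q+o(1)$, which contradicts (a). Otherwise there is exactly one such $j$. Before time $j$, none of the vectors $v_j$ and $v_i\pm v_j$ contributes a term to the sum in (S.11). By polarization,
$$y_j^\top G_{j-1}y_j=q+o(1),\qquad y_j^\top G_{j-1}v_i=\frac q{c_n}\langle v_i,v_j\rangle+o(1).$$
Applying (S.11) to $v_i$, and using $q(1+\rho)\le1-2\delta$, we conclude that
$$y_i^\top G_{i-1}y_i\le q+\frac{q^2\rho^2}{1-q}+o(1)\le1-2\delta+o(1).$$
This again contradicts (a).

Hence $\mathbb P(\mathcal E_m(\rho)\setminus\Xi)\le Cn^{-\epsilon/2}$. On $\Xi$, the bounds on $\|G_m\|$ and $\|G_m\|_F$ follow from the failure of (b) and (c). The other bounds were proved in Step 3. This completes the proof of Proposition 4.2. ∎
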